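# A Nearly Linear Average Iteration Bound for Identifying Zero Variables Along the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program with $m$ independent equations, $n$ nonnegative variables and arbitrary real data, and let $d=\min(m,n-m)$. We average over all ways of reversing its inequalities that give a strictly primal-dual feasible problem. No nondegeneracy is assumed, and no condition number enters the results. On average, the Tapia indicator revises its 0-1 prediction of the zero variables at most $4d$ times along the entire central path. The order $d$ is best possible. The Sonnevend curvature integral of the path has average $O(dn^{1/4}\log^2 n)$. We give an interior-point procedure, guided by the indicator, that finds all zero variables and an exact solution from any given well-centered point. In exact real arithmetic it takes $O(d\log^2 n)$ iterations on average, each costing $O(n^3)$ operations.

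**Key words.** Interior-point methods, Tapia indicator, Central path, Average-case complexity

**AMS subject classifications.** 90C05, 90C51, 68Q25

## 1. Introduction

We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $0<m<n$. Put $d=\min(m,n-m)$. A pair $(x,y)$ is *strictly feasible* if $Ax=b$, $y\in c+\operatorname{range}A^T$ and $(x,y)>0$. We write $\mathcal Z^*$ for the set of indices $i$ such that $x_i=0$ in every solution.

Products, quotients, powers and logarithms of vectors are componentwise. The vector of ones is $e$, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. Constants in complexity bounds are absolute.

At a strictly feasible pair, the Newton step for the optimality conditions solves

$$A\Delta x=0,\qquad \Delta y\in\operatorname{range}A^T,\qquad \Delta x/x+\Delta y/y=-e. \tag{1.2}$$

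The *Tapia indicator* is the vector $(x+\Delta x)/x$. El-Bakry, Tapia and Zhang [10] showed that, under natural conditions on a primal-dual method, such quotients tend to 0 on $\mathcal Z^*$ and to 1 elsewhere. They stressed that an indicator's behavior far from the solution matters more than this limit, and that they had no measure of that behavior.

We supply such a measure, bound it on average, and convert the bound into an iteration count. The average is the classical one from the analysis of the simplex method. For $\sigma\in\{\pm1\}^n$, the *reorientation* $\sigma$ replaces each constraint $x_i\ge0$ by $\sigma_ix_i\ge0$. Equivalently, it multiplies $c_i$ and the $i$th column of $A$ by $\sigma_i$.

Let $\Sigma$ be the set of reorientations that have a strictly feasible pair. We assume throughout that $N=|\Sigma|\ge1$, and we write $\mathbf E$ for the average over $\Sigma$. Our upper bounds hold for every choice of data. They therefore hold in expectation for every distribution that is invariant under reorientation, conditioned on strict feasibility. The distribution may be sparse, discrete, degenerate or heavy-tailed.

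The main result is Theorem 6.5. Starting from a given point close to the central path, an interior-point procedure finds $\mathcal Z^*$ and an exact solution in $O(d\log^2n)$ iterations on average. The proof rests on two facts:

1. The speed of the Tapia indicator equals a natural measure of its distance from being a 0-1 vector.
2. A polynomial of degree $k$ in the indicator has on average at most $2dk$ isolated zeros along the path.

Section 2 treats the algebraic structure of the $N$ central paths. Section 3 defines our measures and reviews earlier work. Sections 4 and 5 study the indicator on one path and on average, respectively. Section 6 gives the identification procedure, and Section 7 contains concluding remarks.

## 2. Structure of the Central Paths

A strictly feasible problem has, for every $\mu>0$, a unique strictly feasible pair with $x(\mu)y(\mu)=\mu e$. This *central path* is analytic and semialgebraic. As $\mu\to0$ it converges to a strictly complementary solution [13].

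The differences $x(\mu)-x(\nu)$ and $y(\mu)-y(\nu)$ are orthogonal, so $x(\mu)^Ty(\nu)+x(\nu)^Ty(\mu)=n(\mu+\nu)$. This gives the familiar bounds

$$x(\nu)\le2n\,x(\mu),\qquad y(\nu)\le2n\,y(\mu)\qquad(0<\nu\le\mu). \tag{2.1}$$

In particular $x(\mu)$ is bounded as $\mu\to0$, and $x(\mu)/\mu=e/y(\mu)$ is bounded as $\mu\to\infty$.

Let the $n-m$ rows of $\tilde A$ be a basis of $\ker A$. The dual problem has the form (1.1) with constraints $\tilde Ay=\tilde Ac$. It has the same set $\Sigma$ and the same central paths, with $x$ and $y$ exchanged. We call this *primal-dual symmetry*.

Multiply the central path of $\sigma\in\Sigma$ componentwise by $\sigma$. The result is a solution $(\xi^\sigma(\mu),\eta^\sigma(\mu))$ of the system

$$A\xi=b,\qquad \eta\in c+\operatorname{range}A^T,\qquad \xi\eta=\mu e, \tag{2.2}$$

which does not depend on $\sigma$. The following observation is a version of a theorem of Varchenko [18]; see also [8].

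**PROPOSITION 2.1.** *For $\mu>0$, the $N$ pairs $(\xi^\sigma(\mu),\eta^\sigma(\mu))$ are the only complex solutions of (2.2).*

*Proof.* A complex solution has $\operatorname{Im}\xi\in\ker A$ and $\operatorname{Im}\eta\in\operatorname{range}A^T$. Hence

$$0=(\operatorname{Im}\xi)^T\operatorname{Im}\eta=-\mu\sum_i(\operatorname{Im}\xi_i)^2/|\xi_i|^2,$$

and the solution is real. With $\sigma=\operatorname{sign}\xi$, the pair $(\sigma\xi,\sigma\eta)$ is the central point of the reorientation $\sigma$. $\square$

**THEOREM 2.2.** *Let $H$ be a polynomial in $n$ variables. Let $\Sigma_H$ consist of those $\sigma\in\Sigma$ for which $H(\xi^\sigma(\mu))$ is not identically zero. Then*

$$\Phi(\mu)=\prod_{\sigma\in\Sigma_H}H(\xi^\sigma(\mu))$$

*is a nonzero polynomial in $\mu$.*

*Proof.* The components of $\xi^\sigma$ and $\eta^\sigma$ are algebraic functions. They continue analytically along every path in $\mathbf C$ that avoids a certain finite set.

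Continue one of these solutions around a closed path based at a positive $\mu$. The result still solves (2.2). By Proposition 2.1 and continuity of signs, it agrees with one of the $N$ solutions for all nearby real $\mu$. Continuation is reversible, so it permutes the $N$ solutions. It also preserves the identity $H(\xi)\equiv0$, so it permutes $\Sigma_H$. Thus $\Phi$ is single-valued and algebraic, and hence rational.

Next we show that no continued solution $\xi$ is unbounded near a point $\mu_0\in\mathbf C\setminus\{0\}$. Otherwise its Puiseux expansion would have the form

$$\xi=(\mu-\mu_0)^{-\alpha}(v+o(1)),\qquad \alpha>0,\quad v\ne0.$$

Since $A\xi=b$, we would have $Av=0$, so $v^T\eta=v^Tc$ would be constant. However,

$$v^T\eta=\mu\sum_{v_i\ne0}\frac{v_i}{\xi_i}=(\mu-\mu_0)^{\alpha}\big(\mu_0\,|\operatorname{supp}v|+o(1)\big).$$

This function tends to zero without being identically zero, a contradiction.

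So $\Phi$ has no pole in $\mathbf C\setminus\{0\}$. By (2.1) it is bounded as $\mu\downarrow0$, so it has no pole at 0 either. It is nonzero because its factors are nonzero analytic functions on $(0,\infty)$. $\square$

## 3. Global Behavior: Definition and History

Parametrize a central path by $t=\log\mu\in\mathbf R$, and let a prime denote $d/dt$. Let $T(t)$ be the Tapia indicator at $(x(\mu),y(\mu))$, and put

$$s=2T-e,\qquad f=T(e-T)=\tfrac14(e-s^2),\qquad \omega=\|s\|_\infty .$$

The indicator is *decisive* at $t$ if $\|f(t)\|\le1/10$. In that case $0.6\le s_i^2\le1.4$ for every $i$. If $\chi$ is the 0-1 vector nearest to $T$, then $|T_i-\chi_i|=2|f_i|/(1+|s_i|)$. At a decisive point we therefore have

$$\min_i|s_i|\ge0.77,\qquad \omega\le1.2,\qquad \|T-\chi\|\le1.13\,\|f\|. \tag{3.1}$$

The *prediction* at such a point is the set $\{i:\chi_i=0\}$. It is constant on every interval of decisive points. A *turn* is a maximal interval on which the indicator is not decisive, so the prediction can change only across a turn.

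We measure global behavior by the number of turns and by the integrals

$$L_0=\int_{\text{decisive}}\|f\|^{1/2}\,dt,\qquad L_1=\int_{\text{turns}}\omega\,dt,\qquad S=\int_{-\infty}^{\infty}\|f\|^{1/2}\,dt .$$

All four are unchanged by positive diagonal scaling of the variables. The last is the curvature integral of Sonnevend, Stoer and Zhao [16], which governs the number of predictor-corrector steps in narrow neighborhoods of the path.

*Worst-case bounds.* Vavasis and Ye [19] gave a path-following method whose iteration count depends only on $n$ and a condition number of $A$. Monteiro and Tsuchiya [14] bounded $S$ in similar terms. Allamigeon, Benchimol, Gaubert and Joswig [3] showed that following the central path can take exponentially many iterations. Strongly polynomial algorithms for linear programming have recently been announced. The paper [21], which credits the first to OpenAI, gives $O(nm^2+m^{50})$ operations. We do not use those results.

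*Averages under a density.* Probabilistic and smoothed analyses of interior-point methods, such as [5, 9], estimate a condition number under assumptions on the distribution of the data. For well-behaved densities their bounds can be smaller than ours. They do not apply to arbitrary magnitudes.

*Averages over signs.* For nondegenerate data, Haimovich [11] proved a linear bound on the average length of a parametric simplex path. Adler and Megiddo [2], Todd [17], and Adler, Karp and Shamir [1] proved quadratic bounds for complete simplex algorithms.

The work closest to ours is that of Dedieu, Malajovich and Shub [7]. They combined integral geometry with a count of complex solutions to bound the average total *Euclidean* curvature of the central path linearly in the dimension. De Loera, Sturmfels and Vinzant [8] refined the count. We borrow this strategy. Euclidean curvature depends on scaling, however, and these papers do not bound an iteration count.

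Allamigeon, Dadush, Loho, Natura and Végh [4] bounded the iterations of an interior-point method by a polynomial in $n$ times the length of certain parametric simplex paths. This offers a route to polynomial average bounds, at the price of that polynomial factor. We know of no earlier average bound for an interior-point method that is both nearly linear and independent of the data.

## 4. The Tapia Indicator on a Central Path

The derivative formulas below are standard in the study of $S$; compare [14, 16]. For us their main consequence is that the speed of the indicator equals $\|f\|$.

**PROPOSITION 4.1.** *Assume that (1.1) is strictly feasible. Let $P$ be the orthogonal projector onto $\operatorname{range}(XA^T)$, where $x=x(\mu)$. Then:*

1. *$T=(\log y)'=e-(\log x)'=Pe$.*
2. *$\|s\|^2=n$, $\;1\le\omega\le\sqrt n$, and $\|f\|\le\omega\sqrt n/4$.*
3. *$T'=(I-2P)f$. In particular $\|T'\|=\|f\|$, $\;f'=-sT'$, and $\|f'\|\le\omega\|f\|$.*
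4. *$\left|\int_J s_i\,dt\right|\le|J|+2\log(2n)$ for every $i$ and every bounded interval $J$.*
5. *$f\to0$ as $t\to\pm\infty$. As $t\to-\infty$, $T_i$ tends to 0 for $i\in\mathcal Z^*$ and to 1 otherwise.*

*Proof.* Differentiating $xy=\mu e$ shows that $(-x',-y')$ solves (1.2). Hence $x'=x(e-T)$ and $y'=yT$. Thus $e-T\in\ker(AX)$ and $T\in\operatorname{range}(XA^T)$, which proves part 1.

These two vectors are orthogonal, so $\sum_if_i=0$ and $\|s\|^2=n$. Also $16\|f\|^2=\sum_is_i^4-n\le n\omega^2$. This proves part 2.

Differentiating again gives

$$x''-x'=-x(T'+f),\qquad y''-y'=y(T'-f).$$

Therefore $P(T'+f)=0$ and $(I-P)(T'-f)=0$. Adding these equations gives $T'=(I-2P)f$. The matrix $I-2P$ is orthogonal, and part 3 follows.

By (2.1), both $\int_JT_i\,dt$ and $\int_J(1-T_i)\,dt$ are at least $-\log(2n)$. This is part 4.

Each $T_i$ is a bounded semialgebraic function of $\mu$, so it is monotone near 0 and near $\infty$. Hence $T$ has limits at both ends, and $\int\|f\|\,dt=\int\|T'\|\,dt$ is finite. The limits of $f$ must then be zero. Finally, $\lim T_i=\lim(\log y_i)/t$ as $t\to-\infty$. By strict complementarity, $y_i$ has a positive limit for $i\in\mathcal Z^*$, and $y_i/\mu$ has a positive limit otherwise. $\square$

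## 5. The Tapia Indicator on Average

### 5.1. The Number of Turns

**PROPOSITION 5.1.** *Let $Q$ be a polynomial of degree at most $k$ in $n$ variables. On each central path, count the zeros of $Q(T(t))$ with multiplicity, and take the count to be 0 if $Q(T(t))\equiv0$. The average count is at most $2dk$.*

*Proof.* Put $\Xi=\operatorname{diag}(\xi)$ and $D(\xi)=\det(A\Xi^2A^T)$. On every path $D(\xi^\sigma)>0$, and Proposition 4.1(1) reads

$$T=\Xi A^T(A\Xi^2A^T)^{-1}b,\qquad \xi=\xi^\sigma(\mu).$$

Hence $H=D^kQ(T)$ is a polynomial in $\xi$ that does not depend on $\sigma$.

The indicator is bounded, and by (2.1) $D$ grows at most like $\mu^{2m}$ as $\mu\to+\infty$. The polynomial $\Phi$ of Theorem 2.2 therefore has degree at most $2mkN$. Its factors are analytic on $(0,\infty)$, so together they have at most $2mkN$ zeros there.

Primal-dual symmetry replaces $T$ by $e-T$ and $m$ by $n-m$. This gives the bound $2(n-m)kN$ as well. $\square$

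**THEOREM 5.2.** *For any real data with $\Sigma\ne\emptyset$:*

1. *The average number of turns is at most $4d$.*
2. *For every $t$ and $i$, the average $\mathbf E\,T_i(t)$ equals the fraction of $\sigma\in\Sigma$ for which $i\notin\mathcal Z^*$.*

*Proof.* The function $\|f\|^2-1/100$ has degree 4 in $T$. By Proposition 4.1(5) it is negative near both ends of the path. Each turn has two of its zeros as endpoints, and an endpoint shared by two turns is a multiple zero. There are at most $8d$ zeros on average, which proves part 1.

By Theorem 2.2 and symmetry, $\prod_\sigma\xi_i^\sigma$ and $\prod_\sigma\eta_i^\sigma$ are polynomials in $\mu$. Their product is $\mu^N$, so both are monomials. Logarithmic differentiation shows that $\mathbf E\,T_i$ is constant. Now let $t\to-\infty$. $\square$

*Remarks:*

1. Part 2 says that the indicator is unbiased at every point of the path, however far from the solution.

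2. The order $d$ in part 1 is best possible for all $m$ and $n$. Consider the block "minimize $\gamma x_1$ subject to $x_1+x_2=1$", with $\gamma>0$. Its strictly feasible reorientations are $(+,+)$ and $(+,-)$, and its indicator depends only on $\mu/\gamma$. As this ratio falls from $\infty$ to 0, the indicator moves from $(1,1)$ to $(0,1)$ in the first case and from $(0,0)$ to $(1,0)$ in the second.

   Take $d$ independent blocks with $\gamma=\varepsilon,\varepsilon^2,\dots,\varepsilon^d$. Pad to the required size with equations $x_i=1$, or with zero columns of cost 1. For small $\varepsilon$, every path gives $d+1$ different predictions at the points $\mu=\varepsilon^{j+1/2}$, $0\le j\le d$.

### 5.2. The Length of the Turns

A bound on the number of turns does not limit how long each one lasts. To control their length we convert counts of zeros into integrals.

**PROPOSITION 5.3.** *Let $V=V(T)$ be a vector of at least two polynomials of degree at most $k$, and put $\hat V=V/\|V\|$. Integrate only where $V\neq0$. Then for $0<\alpha<\beta$,*

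$$\mathbf E\int\|\hat V'\|\,dt\le2\pi dk, \tag{5.1}$$

$$\mathbf E\int_{\alpha\le\|V\|\le\beta}\frac{\|V'\|}{\|V\|}\,dt\le2\pi dk+4dk\log\frac\beta\alpha . \tag{5.2}$$

*Proof.* By Crofton's formula [15], the length of a curve on the unit sphere is $\pi$ times the expected number of parameter values at which it meets $g^\perp$, where $g$ is a uniformly random unit vector. For almost every $g$, the function $g^TV$ vanishes identically only on paths where $V$ does. Applying Proposition 5.1 to $g^TV$ gives (5.1).

By change of variables, the integral of $|(\log\|V\|)'|$ over $\{\alpha\le\|V\|\le\beta\}$ equals

$$\int_\alpha^\beta\#\{t:\|V(t)\|^2=z^2\}\,\frac{dz}{z}.$$

Exclude the finitely many $z$ for which $\|V\|\equiv z$ on some path. For all other $z$, the count averages at most $4dk$ by Proposition 5.1. Since $\|V'\|/\|V\|\le\|\hat V'\|+|(\log\|V\|)'|$, we obtain (5.2). $\square$

**THEOREM 5.4.** *For any real data with $\Sigma\ne\emptyset$,*

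$$\mathbf E\,L_0=O(d),\qquad \mathbf E\,L_1=O(d\log^2n),\qquad \mathbf E\,S=O(d\,n^{1/4}\log^2n).$$

*Proof.* We treat three kinds of points.

*(i) Decisive points.* Here (3.1) and Proposition 4.1(3) give $\|f'\|\ge0.77\|f\|$. Apply (5.2) with $V=f$. For each $j\ge0$, the set where $2^{-j-1}\le10\|f\|\le2^{-j}$ has average length $O(d)$. It contributes $O(2^{-j/2}d)$ to $\mathbf E\,L_0$. Summing over $j$ proves the first bound.

For the other points, let $p$ be the least odd integer with $4^p\ge100n$. Then $3\le p=O(\log n)$. Put $r(t)=\|s(t)\|_{2p}$, so that $r\ge\omega$.

*(ii) Points of turns with $r\le16$.* Take $V=(f,sf)$, which has degree 3. Then

$$V'=\big(-sT',\ \tfrac12(e-3s^2)T'\big).$$

For every real $z$ we have $z^2+\frac14(1-3z^2)^2\ge\frac29$. Hence $\|V'\|\ge0.47\|T'\|=0.47\|f\|$. On the set in question, $1/10\le\|V\|\le17\|f\|\le5n$. Thus $\|V'\|/\|V\|\ge1/40$ there, and (5.2) bounds the average length of the set by $O(d\log n)$. Since $\omega\le16$, this set contributes $O(d\log n)$ to $\mathbf E\,L_1$.

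*(iii) Points with $r>16$.* Take $V=s^p$, so that $\|V\|=r^p$. By Proposition 5.1 applied to $\|V\|^2-16^{2p}$, the set $\{r>16\}$ has on average at most $1+4dp$ components. Cut these into intervals on each of which the curve $\hat V$ has length at most $1/20$. By (5.1), $O(dp)$ intervals suffice on average.

Let $J$ be one such interval. We show that

$$\int_Jr\,dt\le8\log(2n). \tag{5.3}$$

Fix $t_0\in J$ and define weights $w_i=\hat V_i(t_0)^2$, which sum to 1. Call $i$ *good* at $t\in J$ if

$$|\hat V_i(t_0)|\ge2^{-p}\quad\text{and}\quad|\hat V_i(t)-\hat V_i(t_0)|\le\tfrac12|\hat V_i(t_0)|.$$

The remaining indices have total weight at most

$$n4^{-p}+4\|\hat V(t)-\hat V(t_0)\|^2\le0.02 .$$

For a good index, $s_i(t)$ has the sign of $s_i(t_0)$, because $p$ is odd. Moreover,

$$|s_i(t)|=r(t)\,|\hat V_i(t)|^{1/p}\ge2^{-1-1/p}\,r(t)\ge0.39\,r(t).$$

Every index satisfies $|s_i(t)|\le r(t)$. Therefore

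$$\sum_iw_i\operatorname{sign}(s_i(t_0))\,s_i(t)\ge(0.98\cdot0.39-0.02)\,r(t)\ge r(t)/3 .$$

Integrate over a bounded interval $J_1\subseteq J$. Proposition 4.1(4) and $r>16$ give

$$\frac13\int_{J_1}r\,dt\le|J_1|+2\log(2n)\le\frac1{16}\int_{J_1}r\,dt+2\log(2n).$$

This proves (5.3). The points of kind (iii) thus contribute $O(dp\log n)=O(d\log^2n)$ to $\mathbf E\,L_1$, and the second bound follows.

Finally, Proposition 4.1(2) gives $\|f\|^{1/2}\le n^{1/4}\omega$. Hence $S\le L_0+n^{1/4}L_1$. $\square$

*Remark.* The bound on $\mathbf E\,L_1$ is sharp up to the logarithms. In a turn that changes the prediction, $\|f\|$ rises from $1/10$ to at least $1/4$ and then returns. Since $|(\log\|f\|)'|\le\omega$, such a turn contributes more than 1 to $L_1$. The example after Theorem 5.2 therefore has $L_1\ge d$ on every path.

## 6. An Identification Procedure

We now construct a method whose work is bounded in terms of $L_0$ and $L_1$. Arithmetic operations and comparisons on real numbers have unit cost. A triple $(x,y,\mu)$ is *centered* if $(x,y)$ is strictly feasible and $\|xy/\mu-e\|\le1/100$.

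### 6.1. Centering

**PROPOSITION 6.1.** *Let $(x,y)$ be strictly feasible, with $\|xy/\mu-e\|\le\theta<1$.*

1. *Both $\|\log(x/x(\mu))\|$ and $\|\log(y/y(\mu))\|$ are at most $\theta/(1-\theta)$.*
2. *Assume that $\theta=1/100$ and that $T$ is decisive at $\log\mu$. Let $\hat T$ be the Tapia indicator at $(x,y)$. Then $\{i:\hat T_i<1/2\}$ is the prediction at $\log\mu$.*

*Proof.* Put $w=xy/\mu$, $a=x/x(\mu)$ and $\delta=\|a^{1/2}-a^{-1/2}\|$. Orthogonality gives $\sum_i(a_i-1)(w_i/a_i-1)=0$. Therefore

$$\delta^2=\sum_i\frac{(a_i-1)(w_i-1)}{a_i}\le\delta\theta\max_ia_i^{-1/2}\le\delta\theta(1+\delta).$$

Hence $\|\log a\|\le\delta\le\theta/(1-\theta)$. Symmetry gives the same bound for $\tilde a=y/y(\mu)$.

For part 2, let $(\Delta x,\Delta y)$ solve (1.2). Put

$$g=\Delta x/x+(e-T)/a,\qquad \tilde g=\Delta y/y+T/\tilde a .$$

Then $xg\in\ker A$ and $y\tilde g\in\operatorname{range}A^T$, so $\sum_iw_ig_i\tilde g_i=0$. Also

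$$g+\tilde g=(e-T)(e/a-e)+T(e/\tilde a-e).$$

By part 1 and (3.1), each term on the right has norm at most $0.012$. Weighted orthogonality gives $\|g\|\le0.025$. Since $\hat T-T=g+(e-T)(e-e/a)$, we get $\|\hat T-T\|\le0.04$. Together with (3.1), this proves the claim. $\square$

The next routine crosses, with one factorization, any stretch of the path on which no variable changes by more than a fixed factor. It replaces the barrier by a quadratic outside a box. This is a known device; see, for example, [6].

Let $\psi$ be the continuous function on $\mathbf R$ that equals $-1/z$ on $[1/2,2]$ and has slope 1 elsewhere. Its slopes lie in $[1/4,4]$. Given $\bar x>0$ and $\nu>0$, the routine $\mathrm{Center}(\bar x,\nu)$ proceeds as follows.

1. Put $\bar c=\bar xc/\nu$, and let $\bar P$ be the orthogonal projector onto $\operatorname{range}(\bar XA^T)$. Let $u$ be the projection of $e$ onto $\{u:A\bar Xu=b\}$.
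2. Repeat $\lceil16\log(400\sqrt n)\rceil$ times: $\;u\leftarrow u-\frac14(I-\bar P)(\bar c+\psi(u))$.
3. Put $v=\bar c-\bar P(\bar c+\psi(u))$. If $(\bar xu,\ \nu v/\bar x,\ \nu)$ is centered, return it. Otherwise report failure.

**PROPOSITION 6.2.** *If $\|\log(x(\nu)/\bar x)\|_\infty\le0.4$, then $\mathrm{Center}(\bar x,\nu)$ succeeds.*

*Proof.* The pair in Step 3 satisfies the linear constraints by construction. The vector $u^*=x(\nu)/\bar x$ has entries in $[2/3,3/2]$ and satisfies $(I-\bar P)(\bar c+\psi(u^*))=0$. Initially $\|u-u^*\|\le\|e-u^*\|\le\sqrt n/2$.

Each update multiplies $u-u^*$ by $(I-\bar P)(I-M/4)$, where $M$ is diagonal with entries in $[1/4,4]$. This matrix has norm at most $15/16$. At the end, therefore, $\|u-u^*\|\le1/800$. In particular $u\in[1/2,2]^n$, and

$$\|v-e/u\|=\|(I-\bar P)(\psi(u)-\psi(u^*))\|\le1/200 .$$

Thus $\|uv-e\|\le1/100$. $\square$

### 6.2. Moving Toward the Predicted Face

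An interval of decisive points can be arbitrarily long. We cross it by moving as far as possible toward the face that the indicator predicts. This is an approximate form of the trust-region step of Lan, Monteiro and Tsuchiya [12]. It is related to the steps in [4, 19] and to Ye's termination by projection [20]. We give a short implementation of what we need. Fix $\gamma=1/25$.

**PROPOSITION 6.3.** *Let $x>0$, and let $(B,Z)$ be a partition of the indices. In $O(n^3)$ operations one can compute $u\in\ker(AX)$ such that $\|u_B\|\le\sqrt3\,\gamma$ and*

$$\|e_Z+u_Z\|\le3n\,\|e_Z+u^\circ_Z\|$$

*for every $u^\circ\in\ker(AX)$ with $\|u^\circ_B\|\le\gamma/\sqrt2$.*

*Proof.* For $z>0$ define

$$F(z)=\min\big\{\|u_B\|^2+z^{-1}\|e_Z+u_Z\|^2:\ AXu=0\big\}.$$

Its limit $F(0)$ is the minimum of $\|u_B\|^2$ under the additional constraint $u_Z=-e_Z$, and may be infinite. Let $z^*$ be the least $z\ge0$ with $F(z)\le\gamma^2$. Every admissible $u^\circ$ gives $z^*\le2\|e_Z+u_Z^\circ\|^2/\gamma^2$.

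It suffices to find $\zeta\ge0$ such that

$$F(\zeta)\le3\gamma^2,\qquad \zeta\le m(m+1)z^*. \tag{6.1}$$

Indeed, the minimizer for $\zeta$ comes from one least-squares problem. It satisfies $\|u_B\|^2\le3\gamma^2$ and $\|e_Z+u_Z\|^2\le3\gamma^2\zeta\le6n^2\|e_Z+u_Z^\circ\|^2$.

Put $G_B=A_BX_B^2A_B^T$, $\;G_Z=A_ZX_Z^2A_Z^T$ and $h=A_Zx_Z\in\operatorname{range}G_Z$. Simultaneous diagonalization shows that

$$F(z)=h^T(G_B+zG_Z)^{-1}h=\sum_j\frac{\alpha_j}{z+\beta_j},\qquad \alpha_j,\beta_j\ge0,$$

where the $-\beta_j$ are the roots of $q(z)=\det(G_B+zG_Z)$. Moreover,

$$q(z)F(z)=\det(G_B+hh^T+zG_Z)-q(z).$$

Both determinants are nonzero at $z=1$. Their coefficients can therefore be obtained from two characteristic polynomials in $O(n^3)$ operations. After that, each value of $F$ costs $O(n)$ operations. So does each value of the nondecreasing function $K(z)=zF(z)$, where $K(0)$ denotes the limit.

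Let $\mathcal R$ consist of 0 and the ratios $q_j/q_{j+1}$ of consecutive nonzero coefficients of $q$. Order the positive $\beta_j$ decreasingly, and let $\pi_j$ be their elementary symmetric functions. The ratios are the numbers $\pi_j/\pi_{j-1}$. Every $j$-element set contains an index $\ge j$, and every $(j-1)$-element set omits an index $\le j$. Consequently

$$\beta_j/m\le\pi_j/\pi_{j-1}\le m\beta_j. \tag{6.2}$$

Form the candidates $\zeta=(m+1)K(z)/\gamma^2$ for $z\in\mathcal R$, and select the smallest one with $F(\zeta)\le3\gamma^2$. It remains to show that some candidate satisfies (6.1). If $z^*=0$, then $z=0$ gives $\zeta=0$.

If $z^*>0$, then $F(z^*)=\gamma^2$. Let $z$ be the largest element of $\mathcal R$ that is at most $mz^*$. Then $K(z)\le K(mz^*)\le mz^*\gamma^2$, which gives the second inequality in (6.1).

By (6.2), every $\beta_j\le z^*$ satisfies $\beta_j\le mz$. Hence $\sum_{\beta_j\le z^*}\alpha_j\le(m+1)K(z)=\gamma^2\zeta$, and these terms contribute at most $\gamma^2$ to $F(\zeta)$. The other terms contribute at most

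$$\sum_{\beta_j>z^*}\alpha_j/\beta_j\le2F(z^*)=2\gamma^2 .$$

This gives the first inequality. $\square$

### 6.3. The Procedure and Its Iteration Count

**PROCEDURE 6.4.** *Given a centered triple $(x,y,\mu)$, repeat the following steps.*

1. *Compute the Tapia indicator $\hat T$. Put $Z=\{i:\hat T_i<1/2\}$, and let $B$ be its complement.*
2. *Compute $u$ by Proposition 6.3. Compute $v$ by the same proposition applied to $\tilde A$ and $y$, with $B$ and $Z$ exchanged. Put*
$$\rho=\big(\|e_Z+u_Z\|_1+\|e_B+v_B\|_1\big)/\gamma .$$
3. *If $\rho=0$, stop and return $Z$, $x(e+u)$ and $y(e+v)$. If $0<\rho<1$, replace $(x,y,\mu)$ by $\mathrm{Center}((x_B,\rho x_Z),\rho\mu)$.*
4. *Put $\nu_j=\mu(1-j/(40n))$ for $0\le j\le20n$. If $\mathrm{Center}(x,\nu_{20n})$ succeeds, take $j=20n$. Otherwise find by bisection an index $j$ such that $\mathrm{Center}(x,\nu_j)$ succeeds and $\mathrm{Center}(x,\nu_{j+1})$ fails. Replace $(x,y,\mu)$ by $\mathrm{Center}(x,\nu_j)$.*

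All calls in Step 4 use the same matrix $AX^2A^T$. An iteration therefore needs a bounded number of factorizations and characteristic polynomials, and $O(\log^2n)$ solves with factored matrices. Its cost is $O(n^3)$.

**THEOREM 6.5.** *Assume that (1.1) is strictly feasible and that a centered triple is given. Procedure 6.4 returns $\mathcal Z^*$ and a strictly complementary solution after*

$$O\big(L_1+(1+L_0)\log n\big)$$

*iterations. Consequently, for any real data with $\Sigma\ne\emptyset$ and any choice of a centered starting triple for each $\sigma\in\Sigma$, the average number of iterations is $O(d\log^2n)$.*

*Proof.* We first check Steps 3 and 4, and then count iterations.

*(i) Step 3 is correct.* If $\rho=0$, the returned vectors satisfy the linear constraints. The first is positive on $B$ and zero on $Z$. The second is positive on $Z$ and zero on $B$. They form a strictly complementary solution, so $Z=\mathcal Z^*$.

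Suppose $0<\rho<1$, and put $\bar x=(x_B,\rho x_Z)$ and $\bar y=(\rho y_B,y_Z)$. The vectors

$$\hat x=x(e+(1-\rho)u),\qquad \hat y=y(e+(1-\rho)v)$$

satisfy the linear constraints. We have

$$\hat x/\bar x-e=(1-\rho)\big(u_B,\ (e_Z+u_Z)/\rho\big),$$

and this vector has norm at most $2\gamma$. Likewise $\|\hat y/\bar y-e\|\le2\gamma$. Since $\bar x\bar y=\rho xy$, the pair $(\hat x,\hat y)$ is strictly feasible and

$$\|\hat x\hat y/(\rho\mu)-e\|\le1.01(1+2\gamma)^2-1<0.18 .$$

Proposition 6.1 gives $\|\log(x(\rho\mu)/\bar x)\|_\infty\le0.22+0.09$. The call in Step 3 therefore succeeds.

*(ii) Step 4 crosses an interval with $\int\omega\,dt\ge1/4$.* This is clear if $j=20n$, since $\omega\ge1$. In general $\|(\log x)'\|_\infty=\|e-T\|_\infty\le\omega$ on the path. By Propositions 6.1 and 6.2, $\mathrm{Center}(x,\nu)$ succeeds whenever $\int_{\log\nu}^{\log\mu}\omega\,dt\le1/3$.

In particular it succeeds at $\nu_0$, so the bisection is well defined. Failure at $\nu_{j+1}$ implies that the integral down to $\log\nu_{j+1}$ exceeds $1/3$. The last grid interval has length at most $1/(20n)$, and $\omega\le\sqrt n$. The integral down to $\log\nu_j$ is therefore at least $1/3-1/20>1/4$.

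*(iii) A partition of the path.* Consider the measure $\omega\min(1,\|f\|)\,dt$. Its density is at most $\omega$ on turns. By (3.1), it is at most $\|f\|^{1/2}$ at decisive points.

Cut the half-line below the initial value of $t$ into consecutive intervals of measure $1/100$, followed by one unbounded interval of measure at most $1/100$. There are at most $1+100(L_0+L_1)$ intervals. Call an interval *quiet* if all its points are decisive. At most $1+100L_0$ intervals are quiet.

An interval $J$ that is not quiet has $\int_J\omega\,dt<1$. Otherwise it would have a subinterval with $\int\omega\,dt=1$ containing a point where $\|f\|>1/10$. Since $\|f'\|\le\omega\|f\|$, we would have $\|f\|>1/30$ throughout that subinterval, and its measure would exceed $1/100$.

It follows that the unbounded interval is quiet. By (ii), at most four iterations start in any interval that is not quiet.

*(iv) Quiet intervals.* Suppose an iteration starts at $\log\mu$ in a quiet interval $J$. By Proposition 6.1(2), $Z$ is the prediction on $J$. Since $\omega\ge1$, we have $\int_J\|f\|\,dt\le1/100$. Then (3.1) gives $\int_J\|T-\chi\|\,dt\le0.0113$.

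Take any $\nu\le\mu$ with $\log\nu\in J$. Integrating $(\log x)'=e-T$ and using Proposition 6.1(1), we obtain

$$\left\|\log\frac{x(\nu)}{(x_B,\ (\nu/\mu)\,x_Z)}\right\|\le0.022 .$$

Thus $u^\circ=x(\nu)/x-e$ lies in $\ker(AX)$ and satisfies

$$\|u_B^\circ\|\le0.023<\gamma/\sqrt2,\qquad \|e_Z+u_Z^\circ\|\le1.03\sqrt n\,\nu/\mu .$$

The symmetric estimates hold for $y$. Proposition 6.3 now yields

$$\rho\le160\,n^2\,\nu/\mu .$$

If $J$ is unbounded, let $\nu\to0$. Then $\rho=0$, and the procedure stops.

If $J$ is bounded, let $\log\nu$ be its lower end. Unless the procedure stops, its parameter after Step 3 is $\min(1,\rho)\mu\le160n^2\nu$. Since $\omega\le1.2$ on $J$, part (ii) shows that the procedure leaves $J$ within $O(\log n)$ further iterations.

Summing over the intervals proves the first assertion. The quantities $L_0$ and $L_1$ refer to the entire path and do not depend on the starting triple. The second assertion therefore follows from Theorem 5.4. $\square$

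## 7. Concluding Remarks

The Tapia indicator has a simple global description. It moves on the sphere through the vertices of the unit cube, at speed $\|T(e-T)\|$. Averaged over the strictly feasible reorientations of any linear program, it is unbiased at every point of the path and makes at most $4d$ turns. Acting on its predictions gives an exact solution in $O(d\log^2n)$ iterations on average. By Markov's inequality, at most a fraction $1/k$ of these reorientations need more than $k$ times that bound.

Theorem 6.5 has three limitations. Its data-independent bound is an average and gives no comparable guarantee for one prescribed orientation. It assumes a centered starting point and does not count the work of finding one, whereas the quadratic simplex bounds in [1, 2, 17] include initialization. It also counts exact arithmetic operations and makes no claim about rounding errors or the size of intermediate numbers.

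We do not know whether initialization can be included at nearly linear average cost, or whether the logarithmic factors are necessary.
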